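# Tensor Canonical Correlation Analysis at Every Sample Size: Linear Convergence and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor canonical correlation analysis is intended for data with many more entries than observations. The model-free convergence theorem of Chen, Kolar and Tsay for its higher-order power method, however, needs nonsingular sample covariance matrices, hence $n\ge d_1\cdots d_m$ observations, and it leaves the rate undetermined. We remove both limitations for generic data. At every sample size, and from every initialization with positive correlation, the correlation and the canonical variates converge linearly. The loadings converge linearly to a stationary point whenever the limiting correlation is below one, and always when $n\ge 1+\sum_j(d_j-1)$. This threshold is sharp when $d_1,d_2\ge3$: with one observation fewer, the loadings can oscillate forever on an open set of data sets. For equal mode sizes $d\ge7$, they do so with positive probability under random initialization. We also give an explicit polynomial rate for every data set covered by the earlier theorem.

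## 1 Introduction

Canonical correlation analysis (CCA) looks for maximally correlated linear summaries of two views of the same observations (Hotelling, 1936). When each view is a $d_1\times\cdots\times d_m$ array, the number of coefficients usually exceeds the sample size $n$. Two-dimensional CCA (Lee and Choi, 2007) and tensor CCA (TCCA) therefore restrict the coefficient arrays to rank one.

Chen, Kolar and Tsay (2021) solve TCCA by a normalized higher-order power method, called sHOPM. Their main convergence result, Theorem 8 of their paper, says that its iterates converge to a stationary point from any initialization with positive correlation. It assumes that the sample covariance matrices of both vectorized views are nonsingular. We call this the *full-rank assumption*. It forces $n\ge\prod_jd_j$, which excludes the undersampled problems that motivate the method. The rate depends on an unknown Łojasiewicz exponent.

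In this paper we analyze the same iteration, without regularization, at all sample sizes. The main difficulty is that the least squares subproblems can degenerate along a run. A small gain in correlation then no longer implies a small change in the loadings, and the usual descent argument fails. Throughout,
$$D=\sum_{j=1}^m(d_j-1),\qquad d_{\max}=\max_j d_j .$$

### 1.1 Main Contributions

First, we prove linear convergence for generic data, from every initialization with positive correlation and with no condition on $n$ (Theorem 3). This holds for the correlation and the canonical variates. It also holds for the loadings, unless $n\le D$ and the sample is fitted perfectly. For $100\times100$ matrices, the sample size that guarantees convergent loadings drops from $10{,}000$ to $199$.

Second, we show that the exceptional case occurs (Theorem 5). If $d_1,d_2\ge3$ and $n>d_{\max}$, then the loadings converge from all such initializations for almost all data *if and only if* $n\ge D+1$.

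Finally, we treat data that are not generic. Theorem 4 weakens the full-rank assumption and gives an explicit rate. Corollary 6 gives linear convergence in low-rank latent models, where the full-rank assumption fails for every $n$.

### 1.2 Related Work

The closest result is the theorem of Chen et al. (2021) described above. Min et al. (2019) and Girka et al. (2023) give convergence guarantees for block ascent methods with higher-rank loadings. The latter work with positive definite constraint matrices and show that cluster points are fixed points. We know of no earlier model-free linear rate for TCCA, and of no sharp sample size threshold for its convergence.

When both sample covariance matrices are identities, sHOPM is the classical power method for rank-one approximation of the cross-covariance tensor. For that method, Wang and Chu (2014) proved convergence for almost all tensors and Uschmajew (2015) proved it for all tensors. Hu and Li (2018) obtained an explicit sublinear rate and a generic linear rate. Sublinear convergence can occur (Espig and Khachatryan, 2015). Our Theorem 4 and Lemmas 7 and 10 adapt ideas from these papers.

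In that setting all subproblems are perfectly conditioned. General results on block methods assume uniform conditioning or enforce it by regularization (Xu and Yin, 2013; Uschmajew, 2015, Section 4). Lee and Stöger (2022) analyze undersampled alternating least squares, for Gaussian measurements of a planted rank-one matrix and a random start.

Our treatment of perfect fits is related to the principle that generic transversality makes alternating projections converge linearly (Drusvyatskiy et al., 2015). Their theorem does not apply here, since sHOPM projects onto moving subspaces whose parameters may jump. Our new tools are a dimension count for limits of whole sweeps, jumps included, and a construction of oscillations that survive perturbation of the data.

### 1.3 Organization of the paper

Section 2 fixes notation and states the known results that we use. Section 3 presents the algorithm and the theorems. Section 4 discusses structured data, and Section 5 concludes. Proofs are in Appendix A and supporting lemmas are in Appendix B.

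## 2 Preliminaries

### 2.1 Multilinear Algebra and Notation

Let $m\ge2$ and all $d_j\ge2$. The data are tensors $\mathcal X_t,\mathcal Y_t\in\mathbb R^{d_1\times\cdots\times d_m}$, $t=1,\dots,n$. Let $\mathbb S$ be the product of the unit spheres of $\mathbb R^{d_1},\dots,\mathbb R^{d_m}$, so that $\dim\mathbb S=D$. For *loadings* $U=(U_1,\dots,U_m)$ and $V=(V_1,\dots,V_m)$, put
$$\varphi(U)=\big(\langle U_1\circ\cdots\circ U_m,\mathcal X_t\rangle\big)_{t=1}^n,\qquad \psi(V)=\big(\langle V_1\circ\cdots\circ V_m,\mathcal Y_t\rangle\big)_{t=1}^n,$$
where $\circ$ is the outer product. Let $\mathbf X_j(U)$ be the $n\times d_j$ matrix of the linear map $U_j\mapsto\varphi(U)$. It does not depend on $U_j$. Define $\mathbf Y_j(V)$ likewise. A dagger denotes the Moore–Penrose inverse.

### 2.2 Łojasiewicz Inequality and Generic Data

A function $f$ has Łojasiewicz exponent $\theta\in(0,1/2]$ at $w^*$ if, for some $c>0$,
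$$|f(w)-f(w^*)|^{1-\theta}\le c\,\|\nabla f(w)\|\quad\text{near }w^*.\tag{L}$$
By Taylor's formula, (L) holds with $\theta=1/2$ at a critical point with nonsingular Hessian.

**Lemma 1** (D'Acunto and Kurdyka, 2005). *A real polynomial of degree $\ell\ge2$ in $p$ variables satisfies (L) at each critical point with $1/\theta=\ell(3\ell-3)^{p-1}$.*

A property holds for *generic* data if it holds outside the zero set of a nonzero polynomial in the data. It then holds almost surely whenever the data have a joint density.

We use the following facts on semialgebraic sets (Bochnak et al., 1998). Projections are semialgebraic and do not increase dimension. A set whose fibers have dimension at most $b$ over a base of dimension $a$ has dimension at most $a+b$. A null set lies in the zero set of a nonzero polynomial, and a discrete set is finite. In particular, if each value of an $a$-dimensional parameter determines a set of data of codimension at least $b$, then the union of these sets has codimension at least $b-a$. All families below are semialgebraic.

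## 3 Tensor Canonical Correlation Analysis

### 3.1 Higher-order Power Method

For $w=(U,V)$, the *canonical variates* and their sample correlation are
$$x=\frac{\varphi(U)}{\|\varphi(U)\|},\qquad y=\frac{\psi(V)}{\|\psi(V)\|},\qquad\rho(w)=\langle x,y\rangle .$$
TCCA maximizes $\rho$ over $\mathbb S\times\mathbb S$. We call $w$ *admissible* if $\rho(w)$ is defined and positive. The gradient is tangent to $\mathbb S\times\mathbb S$ and has blocks
$$\nabla_{U_j}\rho=\frac{\mathbf X_j^\top(y-\rho x)}{\|\varphi\|},\qquad\nabla_{V_j}\rho=\frac{\mathbf Y_j^\top(x-\rho y)}{\|\psi\|}.\tag{1}$$
A point is *stationary* if (1) vanishes. It is *nondegenerate* if, in addition, the Hessian on $\mathbb S\times\mathbb S$ is nonsingular. A point is *regular* if all $\mathbf X_j(U)$ and $\mathbf Y_j(V)$ are injective.

One sweep $\Phi$ of sHOPM updates $U_1,V_1,\dots,U_m,V_m$ in this order, always using the latest values:
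$$U_j\leftarrow\frac{\mathbf X_j^\dagger y}{\|\mathbf X_j^\dagger y\|},\qquad V_j\leftarrow\frac{\mathbf Y_j^\dagger x}{\|\mathbf Y_j^\dagger x\|}.\tag{2}$$
This is the recursion in Theorem 8 of Chen et al. (2021). As they observe, rescaling blocks by positive factors does not affect the normalized iterates.

**Proposition 2.** *An update of $U_j$ at an admissible point is well defined. Marking updated quantities by $+$, we have:*

1. *$\rho=\rho^+\langle x,x^+\rangle$ and $\rho^+-\rho=\frac12\rho^+\|x^+-x\|^2\ge0$.*
2. *$\mathbf X_j^\top(y-\rho^+x^+)=0$ and $\langle y-\rho x,\,y-\rho^+x^+\rangle=1-(\rho^+)^2$.*
3. *$U_j^+\perp\ker\mathbf X_j$. If $\rho^+<1$, then $\operatorname{rank}\mathbf X_j<n$.*
4. *If $\mathbf X_j$ is injective, then $\|U_j^+-U_j\|\le2\operatorname{cond}(\mathbf X_j)\|x^+-x\|$.*

*The symmetric statements hold for $V_j$.*

Write $w_k=\Phi^k(w_0)$, with variates $x_k,y_k$ and correlation $\rho_k$. By Proposition 2, $\rho_k$ increases to a limit $\rho^*$.

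### 3.2 Convergence Analysis

Our main result assumes no relation between the sample size and the dimensions.

**Theorem 3.** *Fix $d_1,\dots,d_m$ and any $n\ge1$. For generic data there is $\mu\in(0,1)$, depending only on the data, such that the following hold from every admissible initialization.*

*(a) There are unit vectors $x^*,y^*$ with*
$$\rho^*-\rho_k+\|x_k-x^*\|+\|y_k-y^*\|=O(\mu^k).$$

*(b) If $\rho^*<1$, then $\|w_k-w^*\|=O(\mu^k)$ for a nondegenerate stationary point $w^*$.*

*(c) If $n\ge D+1$, then $\|w_k-w^*\|=O(\mu^k)$ for a stationary point $w^*$, whatever the value of $\rho^*$.*

*Moreover, $\rho^*=1$ if $n\le d_{\max}$, and $\rho^*<1$ if $n\ge2D+2$.*

The implied constants may depend on the initialization. The proof, in Appendix A.2, takes limits of sweeps that make vanishing relative progress. In such a limit the loadings may jump while the variates stay fixed. We show that these jumps impose more conditions on the data than they supply parameters.

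For data that need not be generic, we use the following condition.

**Assumption 1.** No rank-one tensor is orthogonal to all the $\mathcal X_t$, and none is orthogonal to all the $\mathcal Y_t$.

The full-rank assumption asks the same of all nonzero tensors. Assumption 1 holds generically as soon as $n\ge D+1$.

**Theorem 4.** *Let $N=4m(12m-3)^{2(D+m)-1}$. Under Assumption 1, from every admissible initialization, the iterates converge to a stationary point $w^*$ and $\|w_k-w^*\|=O(k^{-1/(N-2)})$.*

### 3.3 Sharpness of the Threshold

We say that a run *oscillates* if each of its least squares subproblems has a unique solution, but $U_1$ does not converge, even up to sign.

**Theorem 5.** *(a) Let $d_1,d_2\ge3$ and $d_{\max}<n\le D$. There is a nonempty open set of data sets, each of which has an admissible initialization from which sHOPM oscillates.*

*(b) Let $d_1=\dots=d_m\ge7$ and $n=D$. There is a nonempty open set of pairs (data set, admissible initialization) for which sHOPM oscillates.*

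For matrices, $d_{\max}<n\le D$ already implies $d_1,d_2\ge3$. In the formats of part (b), take Gaussian data and a uniformly random admissible initialization. The loadings then converge linearly with probability one if $n\ge D+1$, and oscillate with positive probability if $n=D$.

## 4 Practical considerations

Data from a latent model often lie in a fixed multilinear subspace, and so are not generic. The relevant dimensions are then the latent ones. Below, $\times_j$ is the mode-$j$ product.

**Corollary 6.** *Let $\mathcal X_t=\mathcal G_t\times_1\mathbf M_1\cdots\times_m\mathbf M_m$ and $\mathcal Y_t=\mathcal H_t\times_1\mathbf P_1\cdots\times_m\mathbf P_m$, where $\mathbf M_j,\mathbf P_j$ are fixed injective matrices with $k_j\ge2$ columns. Suppose that the cores $(\mathcal G_t,\mathcal H_t)_{t\le n}$ have a joint density and that $n>\sum_j(k_j-1)$. Then, almost surely, the loadings converge linearly to a stationary point from every admissible initialization.*

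This covers the probabilistic two-dimensional model of Chen et al. (2021) for $n\ge2k-1$, provided its loading matrices are injective and its $k\times k$ latent matrices have a joint density.

The results also bear on stopping rules. For generic data, a rule based on changes in the variates always terminates. When $n\le D$, a rule based on changes in the loadings may not.

## 5 Conclusion

For generic data, sHOPM needs neither nonsingular covariance matrices nor regularization to converge linearly. Only the loadings can fail to converge, and only at a perfect fit with $n\le D$.

We do not claim that the limit is a global maximizer, and the factor $\mu$ is not explicit. For $n\le d_{\max}$ we prove that the correlation tends to one linearly, but make no claim about the loadings.

## Appendix A Technical Proofs

### A.1 Proof of Proposition 2

Let $\mathbf P$ be the orthogonal projector onto the range of $\mathbf X_j$, which contains $x$. Since $\langle x,\mathbf Py\rangle=\rho>0$, we have $\mathbf Py\ne0$. Hence $x^+=\mathbf Py/\|\mathbf Py\|$ and $\rho^+=\|\mathbf Py\|$, which gives statement 1.

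Statement 2 follows from $y-\rho^+x^+=(\mathbf I-\mathbf P)(y-\rho x)$. For statement 3, the range of $\mathbf X_j^\dagger$ is $(\ker\mathbf X_j)^\perp$, and rank $n$ would give $\mathbf Py=y$.

For statement 4, $U_j$ and $U_j^+$ are the normalizations of $a=\mathbf X_j^\dagger x$ and $b=\mathbf X_j^\dagger x^+$. Their distance is at most $2\|a-b\|/\|a\|$, and $\|a\|\ge1/\|\mathbf X_j\|$. ∎

### A.2 Proof of Theorem 3

If $n=1$, then $\rho_k=1$ and the variates are constant. Assume $n\ge2$.

**Frames.** A *frame* is a triple $(x,r,\tau)$ with $x,r\in\mathbb R^n$ orthonormal and $0\le\tau<\pi/2$. It determines a second orthonormal pair
$$y=\cos\tau\,x+\sin\tau\,r,\qquad\tilde r=\sin\tau\,x-\cos\tau\,r.\tag{3}$$
The same formulas recover $(x,r)$ from $(y,\tilde r)$. Parametrized by $(x,r,\cos\tau)$, frames form a semialgebraic set of dimension $2n-2$. Those with $\tau=0$ form a set of dimension $2n-3$.

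An admissible point has angle $\tau=\arccos\rho$. If $\tau>0$, it has the frame with $r=(y-\rho x)/\sin\tau$, and then $\tilde r=(x-\rho y)/\sin\tau$.

**Stalls.** For $U,U'\in\mathbb S$ put $U^{[j]}=(U'_1,\dots,U'_j,U_{j+1},\dots,U_m)$. Let $\kappa_j=\max(d_j-n+1,0)$. We call $(U,U')$ a *stall* of $\mathcal X$ at $(x,r)$ if, for $j=1,\dots,m$:

- (S1) $\varphi(U^{[j]})\in\mathbb Rx$, where the value zero is allowed;
- (S2) $\mathbf X_j(U^{[j]})^\top r=0$, and also $\mathbf X_1(U')^\top r=0$;
- (S3) $\ker\mathbf X_j(U^{[j]})$ contains a subspace $K_j\perp U'_j$ of dimension $\kappa_j$.

A stall is *clean* if $U_j=\pm U'_j$ for all $j\ge2$ and all $\mathbf X_j(U')$ are injective. A frame is *stalled* if $\mathcal X$ has a stall at $(x,r)$ and $\mathcal Y$ has one at $(y,\tilde r)$.

**Generic properties.** By Lemma 9, a stall at a given pair is a condition of codimension at least $n-1$ on one view. A stall that is not clean has codimension at least $n$. The two views are separate variables. Thus generic data have the following properties.

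- (G1) No frame with $\tau=0$ is stalled, since $2(n-1)>2n-3$.
- (G2) At a stalled frame all stalls of both views are clean, since $(n-1)+n>2n-2$.
- (G3) The stationary points with $0<\rho<1$ are nondegenerate and finite in number. This is Lemma 10.
- (G4) If $n\ge D+1$, Assumption 1 holds. Indeed, $\varphi(U)=0$ has codimension $n$ for each $U\in\mathbb S$.
- (G5) If $n\ge2D+2$, no point has $\rho=1$. Indeed, linear dependence of $\varphi(U)$ and $\psi(V)$ has codimension $n-1>2D$ for each $(U,V)$.

Fix such data and an admissible initialization.

**The case $\rho^*<1$.** The angles $\tau(w_k)$ have a positive limit, so Lemma 8 applies to $(w_k)$. It gives a stalled frame $(x,r,\tau)$ with $\cos\tau=\rho^*$ and stalls $(U,U')$, $(V,V')$. The point $w^*=(U',V')$ is a cluster point of $(w_k)$.

By (G2) both stalls are clean. Therefore $w^*$ is regular, and by continuity its frame is $(x,r,\tau)$. Cleanness also gives $\mathbf X_j(U')=\pm\mathbf X_j(U^{[j]})$, and similarly for $\mathbf Y_j$. By (S2) and (1), $w^*$ is stationary.

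By (G3) and Lemma 7, the whole sequence converges linearly to $w^*$. The factor depends only on $w^*$, which lies in a finite set. This proves (b), and (a) follows because $x,y,\rho$ are smooth near $w^*$.

Each $\mathbf X_j(U')$ is injective and has range orthogonal to $r$. Hence this case requires $n>d_{\max}$.

**The case $\rho^*=1$.** There are $\tau_0>0$ and $\mu_0\in(0,1)$, depending only on the data, such that
$$\sin\tau(\Phi^2w)\le\mu_0\sin\tau(w)\qquad\text{whenever }\tau(w)\le\tau_0 .$$
Otherwise there would be points with $\tau\to0$ at which the ratio tends to one, and Lemma 8 would contradict (G1). Thus $1-\rho_k=O(\mu_0^k)$.

By Proposition 2(1), each update in sweep $k$ moves the variates by $O(\mu_0^{k/2})$. Summing proves (a).

If $n\ge D+1$, then (G4) makes every point regular. By compactness, the condition numbers of $\mathbf X_j$ and $\mathbf Y_j$ are bounded. Proposition 2(4) then gives $\|w_{k+1}-w_k\|=O(\mu_0^{k/2})$. The limit has correlation one and so is stationary. This proves (c). By (G5), this case cannot occur when $n\ge2D+2$.

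Finally, take $\mu$ to be the largest of $\sqrt{\mu_0}$ and the finitely many factors from the first case. ∎

### A.3 Proof of Theorem 4

Under Assumption 1 every point is regular, and the updates are continuous on the compact set $\{\rho\ge\rho_0\}$. A cluster point $w^*$ therefore satisfies $\rho(\Phi w^*)=\rho(w^*)$. By Proposition 2, every update fixes $w^*$, and $w^*$ is stationary.

To find an exponent, consider
$$f=\langle\varphi,\psi\rangle-\tfrac14\big(\|\varphi\|^4+\|\psi\|^4\big),$$
a polynomial of degree $4m$ in $2(D+m)$ variables. With $a=\|\varphi\|$ and $b=\|\psi\|$, it equals $\rho ab-(a^4+b^4)/4$.

For $w$ near $w^*$, let $\hat w$ be obtained by positively rescaling $U_1$ and $V_1$ so that $a=b=\sqrt{\rho(w)}$. The partial derivatives in $a$ and $b$ vanish there. Hence $f(\hat w)=\rho(w)^2/2$ and $\nabla f(\hat w)=\rho(w)\nabla\rho(\hat w)$.

The rescaling factors are continuous and positive, so $\|\nabla f(\hat w)\|\le C\|\nabla\rho(w)\|$. Lemma 1, applied at $\hat w^*$, now gives (L) for $\rho$ with $\theta=1/N$. Lemma 7 completes the proof. ∎

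### A.4 Proof of Theorem 5

**Model data.** Rescale the blocks as $U_1=(1,s,\alpha)$, $U_j=(1,\beta^{(j)})$ for $j\ge2$, and $V_j=(1,\gamma^{(j)})$, where $s$ is a scalar. Fix a unit vector $e_*\in\mathbb R^n$. Take matrices $\mathbf A$, $\mathbf B_j(s)=\mathbf B_j^0+s\mathbf B_j^1$ and $\mathbf C_j$ with columns orthogonal to $e_*$, and set
$$\varphi=e_*+\mathbf A\alpha+\sum_{j\ge2}\mathbf B_j(s)\beta^{(j)},\qquad\psi=e_*+\sum_{j\ge1}\mathbf C_j\gamma^{(j)}.\tag{4}$$
These maps are affine in each block. They therefore extend to multilinear maps and define a data set.

Let $\mathcal K$ be the orthogonal complement of $e_*$ and the range of $\mathbf A$. Let $\Pi$ be the orthogonal projector onto $\mathcal K$. We require:

(H) The matrices $\mathbf A,\mathbf B_j(\pm1),\mathbf C_j$ are injective, and both $\Pi[\mathbf B_2^1\cdots\mathbf B_m^1]$ and $\Pi[\mathbf C_1\cdots\mathbf C_m]$ map onto $\mathcal K$.

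For $(p,q)\in\mathcal K^2$ with $p\neq0$, define the *model sweep* $L$ as follows.

1. Set $s=-\langle p,q\rangle/\|p\|^2$ and $R=q+sp$.
2. Go through $\mathbf C_1,\mathbf B_2(s),\mathbf C_2,\dots,\mathbf B_m(s),\mathbf C_m$ in order. At $\mathbf B_j(s)$, first replace $p$ by $p-\Pi\mathbf B_j^1\mathbf B_j(s)^\dagger R$. At every matrix, subtract from $R$ its projection onto the range of that matrix.
3. Return $(p,\Pi R-sp)$.

The map $L$ is homogeneous, so it acts on projective space. We will find $\xi_0=(p,q)$ with
$$s(\xi_0)=1,\qquad s(L\xi_0)=-1,\qquad L^2\xi_0=\xi_0/81.\tag{5}$$
Let $\mathbf J$ be the derivative of the projective action of $L^2$ at $\xi_0$. By Lemma 11, part (a) follows if $1$ is not an eigenvalue of $\mathbf J$. Part (b) follows if the spectral radius of $\mathbf J$ is below one.

**Part (a).** Let $e_0,\dots,e_{n-2}$ be an orthonormal basis of $e_*^\perp$, and put
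$$h=\sqrt{5/8},\qquad b_1(s)=he_0+se_1,\qquad b_2(s)=e_1+se_2 .$$
For $j=1,2$, choose $I_j\subset\{3,\dots,n-2\}$ of size $d_j-3$. For $j\ge3$, choose $I_j\subset\{0,1\}\cup\{3,\dots,n-2\}$ of size $d_j-1$. This is possible because $n>d_{\max}$. The sizes sum to $D-4\ge n-4$, so we can make these sets cover $\{3,\dots,n-2\}$. Use the following columns.

| Matrix | Columns |
|---|---|
| $\mathbf A$ | $e_0$, and $e_i$ for $i\in I_1$ |
| $\mathbf C_1$ | $e_0,e_2$, and $e_i$ for $i\in I_1$ |
| $\mathbf B_2(s)$ | $b_1(s),b_2(s)$, and $se_i$ for $i\in I_2$ |
| $\mathbf C_2$ | $e_0,e_1$, and $e_i$ for $i\in I_2$ |
| $\mathbf B_j(s)$, $j\ge3$ | $se_i$ for $i\in I_j$ |
| $\mathbf C_j$, $j\ge3$ | $e_i$ for $i\in I_j$ |

Condition (H) holds, and every model sweep with $s\ne0$ ends with $\Pi R=\nu e_2$ for some scalar $\nu$. Write $p_i=\langle p,e_i\rangle$. The next sweep starts with
$$s^+=s+\sigma^+,\qquad R=\sigma^+p^++\nu e_2,\qquad\text{where }\sigma^+=-\nu p_2^+/\|p^+\|^2.\tag{6}$$
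So $L$ maps into the set $\mathcal N$ on which $q+sp\in\sigma p+\mathbb Re_2$ for some $\sigma$. Where $p_1p_2\ne0$, this is a manifold with coordinates $(s,\sigma,p)$. Only the restriction of $L$ to $\mathcal N$ contributes nonzero eigenvalues to $\mathbf J$.

Let $\Delta=8s^4+5s^2+5$. Regressing $e_1$ on $b_1(s),b_2(s)$ gives coefficients $(8s^3,5)/\Delta$ and a residual with $e_2$-component $-5s/\Delta$. On $\mathcal N$, with the normalization $p_1=1$, we obtain
$$p_1^+=1-\frac{8s^3\sigma}\Delta,\quad p_2^+=p_2-\frac{5\sigma}\Delta,\quad\nu=-\frac{5s\sigma}\Delta,\quad p_i^+=\Big(1-\frac\sigma s\Big)p_i\ \ (i\ge3).\tag{7}$$
Equations (6) and (7) commute with the involution $\iota$ that changes the signs of $s$, $\sigma$ and $p_2$.

Let $\xi_0$ have $s=1$, $\sigma=2$ and $p=e_1+e_2/2$. Then $p^+=(e_1-e_2/2)/9$, $\nu=-5/9$ and $\sigma^+=-2$. Thus $\iota L\xi_0=\xi_0/9$, which proves (5).

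We now differentiate the projective action of $\iota L$ at $\xi_0$. Let $S,\Sigma,E$ be the relative variations of $s$, $\sigma$ and $p_2/p_1$, and let primes denote their images. For use in part (b), we allow additional first-order terms $z_1,z_2,z_0$ in $p_1^+,p_2^+,\nu$; here they are zero. The relative variations of these three quantities are
$$-8\Sigma-\tfrac{16}3S+9z_1,\qquad-9E+10\Sigma-\tfrac{70}3S-18z_2,\qquad\Sigma-\tfrac43S-\tfrac95z_0 .$$
Hence (6) gives
$$\begin{aligned}E'&=-9E+18\Sigma-18S-9z_1-18z_2,\\ \Sigma'&=9\Sigma+4S+\tfrac35E'-9z_1-\tfrac95z_0,\\ S'&=2\Sigma'-S.\end{aligned}\tag{8}$$
When all $z_i=0$, the characteristic polynomial of (8) is
$$P(\lambda)=\lambda^3+\tfrac{19}5\lambda^2-\tfrac{819}5\lambda-81 .$$
We have $P(1)=-240$ and $P(-1)=428/5$. Each remaining coordinate $p_i/p_1$ has eigenvalue $-9$. Since $L^2=(\iota L)^2$, the matrix $\mathbf J$ does not have eigenvalue $1$. This proves (a).

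**Part (b), $m=2$.** We stabilize the same cycle by feeding $S$ back into (8) with a delay. Let $d$ be the common mode size. Now $e_*^\perp$ has dimension $2d-3$. Choose an orthonormal basis $e_0,e_1,e_2,a_i,f_i$, with $1\le i\le d-3$.

Let $i\mapsto\bar i$ exchange $1\leftrightarrow2$ and $3\leftrightarrow4$. Let $\mathbf Q$ be the orthogonal involution that sends $(a_i,f_i)$ to $(a_{\bar i},f_{\bar i})$ for $i\le4$, negates $e_1$ and the $f_i$ with $i\ge5$, and fixes the other basis vectors.

Take real parameters $v_0,v_1,v_2$ and a small $\delta>0$, and put $v=v_1b_1(1)+v_2b_2(1)$. Define affine functions $g_1,\dots,g_4$ by $g_i(-1)=\mathbf Qg_{\bar i}(1)$ and
$$g_1(1)=f_1+a_4,\quad g_2(1)=\delta^2\big(a_2+\delta b_2(1)\big),\quad g_3(1)=f_3+\delta v,\quad g_4(1)=a_4 .$$
For $i\ge5$ let $g_i(s)=a_i+sf_i$. Use the following columns.

| Matrix | Columns |
|---|---|
| $\mathbf A$ | $e_0$ and all $a_i$ |
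| $\mathbf C_1$ | $e_0-\delta v_0(f_3+f_4)$, $e_2$ and all $a_i$ |
| $\mathbf B_2(s)$ | $b_1(s),b_2(s)$ and all $g_i(s)$ |
| $\mathbf C_2$ | $e_0,e_1$ and all $f_i$ |

Condition (H), equation (6) and the cycle (5) hold as before. The map $\mathbf Q$ preserves the ranges of $\mathbf A,\mathbf C_1,\mathbf C_2$, and $\mathbf{QB}_2(s)$ is a signed column permutation of $\mathbf B_2(-s)$. Therefore $L$ commutes with $\iota(p,q)=(-\mathbf Qp,\mathbf Qq)$.

Write $p=\Pi\mathbf B_2^1\beta$, again with $p_1=1$. Let $\beta_i$ be the entry of $\beta$ that belongs to $g_i$, and put $\zeta_i=\delta\beta_i$. We compute the derivative of $\iota L$ in the coordinates $S,\Sigma,E,\zeta_i$, and then let $\delta\to0$.

Up to terms that vanish in this limit, $(p_1,p_2)$ is the pair of entries of $\beta$ belonging to $b_1,b_2$, plus $\frac12\Pi(\zeta_3v-\zeta_4\mathbf Qv)$. To first order, the vector that reaches $\mathbf B_2(s)$ is
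$$R=\sigma e_1+v_0(\zeta_3-\zeta_4)e_0+\beta_1f_1-\beta_2f_2+\beta_3f_3-\beta_4f_4+2\sum_{i\ge5}\beta_if_i+O(\delta).$$
It is exactly orthogonal to all $a_i$.

To regress $R$ on $\mathbf B_2(s)$, replace the columns $g_1,\dots,g_4$ by
$$g_1-g_4,\qquad\delta^{-2}g_2-\delta b_2,\qquad g_3-\delta(v_1b_1+v_2b_2),\qquad g_4 .$$
At $s=1$ these equal $f_1,a_2,f_3,a_4$, which are orthonormal and orthogonal to the other columns. By the normal equations, such a column $\tilde g$ has first-order coefficient
$$\langle\tilde g(1),R\rangle+S\langle\partial_s\tilde g,R_0\rangle,$$
where $R_0$ is the regression residual at $\xi_0$. This residual lies in the span of $e_0,e_1,e_2$, is orthogonal to $b_1(1),b_2(1)$, and has $e_2$-component $-5/9$. The second term is thus $5\delta S/9$ for the second column and $O(\delta)$ for the others. In the limit,
$$\zeta_2^+=\zeta_2-\tfrac59S,\qquad\zeta_4^+=\zeta_4+\zeta_1,\qquad\zeta_i^+=0\quad(i\ne2,4).$$
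Applying $\iota$ and renormalizing gives $\zeta_i'=9\zeta^+_{\bar i}$ for $i\le4$.

Consider an eigenvector of the limiting derivative with eigenvalue $\lambda\ne0$, and put $\zeta=\zeta_3$. Then $\zeta_i=0$ for $i\ne1,3$, and
$$\zeta_4^+=\zeta_1=\lambda\zeta/9,\qquad S=-\lambda^2\zeta/45 .$$
Regressing $v_0e_0$ on $b_1(1),b_2(1)$ gives coefficients $(2u,-u)$ and a residual with $e_2$-component $u$, where $u=4hv_0/9$. Undoing the column changes, we find $z_0=u\zeta$ and
$$(z_1,z_2)=\zeta\big[(v_1,v_2)-\tfrac12\Pi v-(2u,-u)\big]-\tfrac12\zeta_4^+\Pi\mathbf Qv .$$
In the coordinates $e_1,e_2$ we have $\Pi v=(v_1+v_2,v_2)$ and $\Pi\mathbf Qv=(-v_1-v_2,v_2)$. So
$$z_1=\zeta\Big[\frac{v_1(\lambda+9)+v_2(\lambda-9)}{18}-2u\Big],\qquad z_2=\zeta\Big[u-\frac{v_2(\lambda-9)}{18}\Big].$$
If $\zeta=0$, then $S=0$, and (8) forces $\Sigma=E=0$. Hence $\zeta\ne0$. Eliminating $\Sigma$ and $E$ from (8) gives
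$$P(\lambda)S+\tfrac{18}5\lambda\big[(8\lambda+45)z_1+6\lambda z_2+(\lambda+9)z_0\big]=0 .$$
After substitution this becomes
$$\lambda P(\lambda)-9\big[v_1(\lambda+9)(8\lambda+45)+v_2(\lambda-9)(2\lambda+45)-162u(\lambda+9)\big]=0.\tag{9}$$
The three polynomials in brackets form a basis of the polynomials of degree at most two: the first and third span the multiples of $\lambda+9$, and the second is nonzero at $-9$. Since $\lambda P(\lambda)$ begins with $\lambda^4+\frac{19}5\lambda^3$, we can choose $v_0,v_1,v_2$ so that (9) reads
$$(\lambda+19/20)^4=0 .$$
By continuity of eigenvalues, $\mathbf J$ has spectral radius below one for small $\delta>0$.

**Part (b), $m\ge3$.** For each $j\ge3$, adjoin $d-1$ new orthonormal vectors as the columns of $\mathbf C_j$, and let $\mathbf B_j(s)=\mathbf C_{j-1}+s\mathbf C_j$. Then $n=D$ and (H) holds. The states with no components in the new directions form an invariant submanifold, on which $L$ is the map just studied.

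Linearize the new components along the cycle. At the end of any sweep, $R$ is orthogonal to the range of $\mathbf C_m$. In the next sweep, $s=\pm1$ has changed by $2s$. So $R$ reaches $\mathbf B_m(s)$ with $\mathbf C_m^\top R=2s\,\mathbf C_m^\top p$ and $\mathbf C_{m-1}^\top R=0$. That step multiplies $\mathbf C_m^\top p$ by $1-2s^2/(1+s^2)=0$.

From then on mode $m$ does nothing to first order, and the same argument applies in turn to modes $m-1,\dots,3$. Thus a power of $\mathbf J$ maps into the tangent space of the invariant submanifold, and no new nonzero eigenvalues appear. ∎

### A.5 Proof of Corollary 6

By QR factorization we may assume that $\mathbf M_j$ and $\mathbf P_j$ have orthonormal columns. The cores still have a density.

Let $\mathbf G_j$ be the analogue of $\mathbf X_j$ for the cores, evaluated at the loadings $\mathbf M_i^\top U_i$. Then $\mathbf X_j=\mathbf G_j\mathbf M_j^\top$ and $\mathbf X_j^\dagger=\mathbf M_j\mathbf G_j^\dagger$, and similarly for the second view. After one sweep, the iterates are therefore isometric images of an sHOPM run on the cores. Theorem 3(c) applies to that run, and stationarity transfers by (1). ∎

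## Appendix B Technical Lemmas

The first lemma is a local form of the standard Łojasiewicz argument (Absil et al., 2005; Attouch and Bolte, 2009).

**Lemma 7.** *Let $w^*$ be a regular stationary cluster point of $(w_k)$ at which $\rho$ satisfies (L). Then $w_k\to w^*$. If $\theta=1/2$, the convergence is linear, with a factor depending only on the data and $w^*$. If $\theta<1/2$, then $\|w_k-w^*\|=O(k^{-\theta/(1-2\theta)})$.*

*Proof.* Put $\epsilon_k=\rho(w^*)-\rho_k\ge0$ and $\ell_k=\|w_{k+1}-w_k\|$. Each update is continuous near $w^*$ and fixes $w^*$. A sweep started in a small ball around $w^*$ therefore stays in a region where the condition numbers are bounded and $\nabla\rho$ is Lipschitz. For $w_k$ in that ball there are constants $a,b>0$ with
$$\epsilon_k-\epsilon_{k+1}\ge a\ell_k^2,\qquad\|\nabla\rho(w_k)\|\le b\ell_k .$$
The first bound comes from Proposition 2(1) and 2(4). The second holds because each block of the gradient vanishes just after its update, at a point within distance $\ell_k$ of $w_k$.

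By (L) and concavity of $t\mapsto t^\theta$,
$$\ell_k\le C(\epsilon_k^\theta-\epsilon_{k+1}^\theta),\qquad\epsilon_k-\epsilon_{k+1}\ge c'\epsilon_k^{2-2\theta}.$$
Start at an index for which $w_k$ is close enough to $w^*$. Summing the first inequality shows that later iterates remain in the ball and converge, with $\|w_k-w^*\|\le C\epsilon_k^\theta$.

If $\theta=1/2$, the second inequality gives geometric decay of $\epsilon_k$. Otherwise it shows that $\epsilon_k^{2\theta-1}$ grows by at least $(1-2\theta)c'$ per sweep, as long as $\epsilon_k$ stays positive. The stated rates follow. ∎

**Lemma 8.** *Let $w^i$ be admissible points with $\inf_i\rho(w^i)>0$, $\tau(w^i)>0$ and*
$$\sin\tau(\Phi^2w^i)/\sin\tau(w^i)\to1 .$$
*Along a subsequence, $w^i\to(U,V)$ and $\Phi w^i\to(U',V')$, and the frames of both points converge to one frame $(x,r,\tau)$. Moreover, $(U,U')$ is a stall of $\mathcal X$ at $(x,r)$, and $(V,V')$ is a stall of $\mathcal Y$ at $(y,\tilde r)$.*

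*Proof.* By monotonicity, $\sin\tau^+/\sin\tau\to1$ for each of the $4m$ updates in the two sweeps. In particular $\tau-\tau^+\to0$, and $\tau^+>0$ for large $i$. For an update of $U_j$, Proposition 2 gives
$$\langle x,x^+\rangle=\frac{\cos\tau}{\cos\tau^+}\to1,\qquad\langle r,r^+\rangle=\frac{\sin\tau^+}{\sin\tau}\to1 .$$
For an update of $V_j$, the same holds for $(y,\tilde r)$. By (3), every update changes the frame by $o(1)$.

By compactness, pass to a subsequence along which the loadings and the frames converge. Just after the update of $U_j$, the vector $\varphi$ is a multiple of the current $x$, and $\mathbf X_j^\top$ annihilates the current $r$. Taking limits over the first sweep and the first update of the second sweep gives (S1) and (S2).

Proposition 2(3) supplies a $\kappa_j$-dimensional subspace of $\ker\mathbf X_j$ orthogonal to the updated $U_j$. Compactness of the Grassmannian gives (S3). The second view is symmetric. ∎

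**Lemma 9.** *Fix an orthonormal pair $(x,r)$. The data $\mathcal X_1,\dots,\mathcal X_n$ that have a stall at $(x,r)$ form a set of codimension at least $n-1$. Those that have a stall which is not clean form a set of codimension at least $n$.*

*Proof.* Extend $x,r$ to an orthonormal basis of $\mathbb R^n$. In this basis the data are $n$ freely varying linear functionals on the tensor space: $T_x$, $T_r$ and $n-2$ others. For fixed parameters $U'$, $U_2,\dots,U_m$ and $K_1,\dots,K_m$, conditions (S1)–(S3) are linear in these functionals.

The block $U_1$ plays no role, so set $U_1=U_1'$. Say that mode $j$ has type 0 if $U_j=\pm U'_j$. Otherwise, it has type 1 if $U_j\in K_j+\mathbb RU'_j$, and type 2 if not. Fix the types, and let $J_0,J_1,J_2$ be the corresponding sets of modes.

*Parameters.* The subspace $K_j\subset(U'_j)^\perp$ varies in a Grassmannian of dimension $\kappa_j(d_j-1-\kappa_j)=\kappa_j(n-2)$. The number of parameters is therefore at most
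$$D+(n-2)\sum_j\kappa_j+\sum_{j\in J_1}\kappa_j+\sum_{j\in J_2}(d_j-1).\tag{10}$$

*Conditions.* Let $\mathcal U'=U'_1\circ\cdots\circ U'_m$. For a subspace $W\subset(U'_j)^\perp$, put
$$\mathcal T_j(W)=U'_1\circ\cdots\circ U'_{j-1}\circ W\circ U_{j+1}\circ\cdots\circ U_m .$$
Looking at mode $j$ shows that this space is orthogonal to $\mathcal U'$ and to every $\mathcal T_i(\cdot)$ with $i>j$.

By (S2), $T_r$ vanishes on $\mathcal U'$ and on all $\mathcal T_j((U'_j)^\perp)$. This gives $D+1$ independent conditions. It also vanishes on $(U'_1)^\perp\circ U'_2\circ\cdots\circ U'_m$, a space orthogonal to $\mathcal U'$ and to the $\mathcal T_j(\cdot)$ with $j\ge2$. If some mode has nonzero type, this space meets $\mathcal T_1((U'_1)^\perp)$ only in zero, and we get $\eta=d_1-1\ge1$ further conditions. If all types are zero, put $\eta=0$.

By (S3), $T_x$ vanishes on all $\mathcal T_j(K_j)$. This gives $\sum_j\kappa_j$ conditions.

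Let $W_j$ be spanned by $K_j$ and $U_j-\langle U_j,U'_j\rangle U'_j$. Its dimension is $\kappa_j+1$ for type 2 and $\kappa_j$ otherwise. Each of the other $n-2$ functionals vanishes on $\mathcal U'$ and on all $\mathcal T_j(W_j)$. This follows from (S3), together with (S1) at $j-1$ and $j$ when $j\ge2$.

The number of independent conditions is thus at least
$$D+1+\eta+\sum_j\kappa_j+(n-2)\Big(1+\sum_j\kappa_j+|J_2|\Big).$$
Subtracting (10), the codimension is at least
$$n-1+\eta+\sum_{j\in J_0}\kappa_j+\sum_{j\in J_2}\big(\kappa_j-(d_j-n+1)\big).$$
Every term after $n-1$ is nonnegative, which proves the first claim. The bound is at least $n$ unless all types are zero and $n>d_{\max}$.

In that remaining case there are $D$ parameters and $D+n-1$ conditions. A stall that is not clean then has $\mathbf X_j(U')H=0$ for some $j$ and some unit vector $H$.

If $H=\pm U'_j$, we gain the condition $T_x(\mathcal U')=0$ and no parameter. Otherwise $H$ adds $d_j-1$ parameters. Each of the $n-1$ functionals other than $T_r$ must then vanish on a tensor independent of $\mathcal U'$, so the net gain is $n-d_j\ge1$. In both cases the codimension is at least $n$. ∎

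**Lemma 10.** *For generic data, the stationary points with $0<\rho<1$ are nondegenerate and finite in number.*

*Proof.* Regard $\nabla\rho$ as a function of the data and of $w$, on the open set where $0<\rho<1$. Given $H\perp U_j$, add $r_t\,U_1\circ\cdots\circ H\circ\cdots\circ U_m$ to each $\mathcal X_t$. Here $H$ is in mode $j$, and $r_t$ is the $t$-th entry of the frame vector $r$.

This leaves $\varphi(U)$ and the $\mathbf X_i(U)$ with $i\ne j$ unchanged, and adds $rH^\top$ to $\mathbf X_j(U)$. By (1), it adds $\sin\tau\,H/\|\varphi\|$ to one block of the gradient and leaves the others unchanged. The same can be done for the second view. So the derivative of $\nabla\rho$ with respect to the data maps onto the tangent space of $\mathbb S\times\mathbb S$.

The zeros of $\nabla\rho$ therefore form a manifold. Degenerate stationary points are exactly the critical points of its projection to the data. By Sard's theorem, the data having such a point form a null set, and this set is semialgebraic. For all other data, the stationary points in question form a discrete semialgebraic set, which is finite. ∎

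**Lemma 11.** *Suppose that the model (4) satisfies (H) and (5).*

*(i) If $1$ is not an eigenvalue of $\mathbf J$, then every data set near the model has an admissible initialization from which sHOPM oscillates.*

*(ii) If the spectral radius of $\mathbf J$ is below one, then sHOPM oscillates on a nonempty open set of pairs (data set, admissible initialization).*

*Proof.* Write $\omega$ for the data and $\omega_0$ for the model. A sweep does not depend on the old $U_1$, so its state is $z=(\beta^{(2)},\dots,\beta^{(m)},\gamma^{(1)},\dots,\gamma^{(m)})$. We work near $(z,\omega)=(0,\omega_0)$. There, any initial $U_1$ near $(1,0,\dots,0)$ gives an admissible point.

*Coordinates.* Split $\mathbf X_1$ into its second column $X^s$ and the remaining matrix $\mathbf X^\circ$, which is injective. Let $\Pi_{z,\omega}$ be the orthogonal projection onto the complement of the range of $\mathbf X^\circ$, followed by an isometry onto $\mathcal K$. By Gram–Schmidt, it can be chosen analytically with $\Pi_{0,\omega_0}=\Pi$. Put
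$$p=\Pi_{z,\omega}X^s,\qquad q=-\Pi_{z,\omega}\psi,\qquad\xi=(p,q).$$
If $p\ne0$, then $\mathbf X_1$ is injective, and the second entry of $\mathbf X_1^\dagger\psi$ is $s(\xi)=-\langle p,q\rangle/\|p\|^2$.

The map $\Pi_{z,\omega}$ annihilates the first column of $\mathbf X_1$. So at $\omega_0$, to first order in $z$,
$$p=\Pi\sum_j\mathbf B_j^1\beta^{(j)},\qquad q=\Pi\Big(\sum_j\mathbf B_j^0\beta^{(j)}-\sum_j\mathbf C_j\gamma^{(j)}\Big).\tag{11}$$
By (H), $z\mapsto\xi$ is a submersion. Complete $\xi$ to local coordinates $(\chi,\xi)$ for $z$, depending analytically on $\omega$.

*A sweep with $s$ prescribed.* Fix the second entry of the unnormalized $U_1$ at a value $s$ near $\pm1$. Fit its other entries by least squares, and then perform the remaining updates. By (H), this defines a map that is analytic in $(z,s,\omega)$.

If $\xi=0$, the first fit is exact and the later updates change nothing. The map therefore has the form
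$$\chi^+=\chi+O(\|\xi\|),\qquad\xi^+=\mathbf M(\chi,s,\omega)\xi+O(\|\xi\|^2).\tag{12}$$
We identify $\mathbf M$ at $(0,\omega_0)$. To first order, the first fit leaves $\varphi-\psi=R=q+sp$. An update of $U_j$ then subtracts $\mathbf B_j(s)^\dagger R$ from $\beta^{(j)}$, and an update of $V_j$ adds $\mathbf C_j^\dagger R$ to $\gamma^{(j)}$. By (11), the identity $\Pi R=q+sp$ is preserved throughout. Hence $\mathbf M(0,s(\xi),\omega_0)\xi=L\xi$.

*Resolving the singularity.* The true sweep is (12) with $s=s(\xi)$. Write $\xi=\varepsilon\hat\xi$, where $\hat\xi$ lies near $\xi_0$ in an affine hyperplane through $\xi_0$ that misses the origin. Since $s(\xi)=s(\hat\xi)$, two sweeps define a map $G_\omega$ of $(\chi,\varepsilon,\hat\xi)$ that extends analytically to $\varepsilon=0$. It has the form
$$\chi^+=\chi+O(|\varepsilon|),\qquad\varepsilon^+=\varepsilon\,\Lambda(\chi,\varepsilon,\hat\xi,\omega),\qquad\hat\xi^+=\Gamma(\chi,\varepsilon,\hat\xi,\omega).$$
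At $(0,0,\xi_0,\omega_0)$ we have $\Lambda=1/81$, $\Gamma=\xi_0$ and $\partial_{\hat\xi}\Gamma=\mathbf J$.

Consider an orbit that starts with $\varepsilon\ne0$ and remains near this point. It has $p\ne0$ at every sweep, so it is a true run with uniquely solvable subproblems. Its first loading alternates between small neighborhoods of $(1,1,0,\dots,0)/\sqrt2$ and $(1,-1,0,\dots,0)/\sqrt2$. The run therefore oscillates, and it remains to find such orbits.

*Statement (ii).* In a suitable norm, $\Gamma(0,0,\cdot,\omega_0)$ maps a small closed ball around $\xi_0$ into its interior. This persists for small $\chi$, $\varepsilon$ and $\omega-\omega_0$. Meanwhile $|\varepsilon|$ at least halves at each step, so $\chi$ moves by $O(|\varepsilon|)$ in total. Thus all orbits with $\hat\xi$ in the ball, and with sufficiently small $\chi$, $\varepsilon\neq0$ and $\omega-\omega_0$, remain in the neighborhood.

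*Statement (i).* For $\omega$ near $\omega_0$, the implicit function theorem gives a fixed point $(0,0,\hat\xi_\omega)$ of $G_\omega$. Move it to the origin. The functional $d\varepsilon$ is a left eigenvector of $DG_\omega(0)$, with eigenvalue near $1/81$.

Choose $\vartheta\in(1/2,1)$ that is not the modulus of an eigenvalue. Let $\mathbf P$ be the spectral projector for the eigenvalues of modulus below $\vartheta$. Then $d\varepsilon$ does not vanish on the range of $\mathbf P$.

Following Irwin (1970), consider the Banach space of sequences $(Z_k)_{k\ge0}$ with norm $\sup_k\vartheta^{-k}\|Z_k\|$. The map
$$(Z_k)_k\longmapsto\Big(\mathbf PZ_0,\ \big(Z_{k+1}-G_\omega(Z_k)\big)_k\Big)$$
takes values in the product of the range of $\mathbf P$ with this space, and is $C^1$ near zero. Its derivative at zero is invertible: solve the linear recursion forward on the range of $\mathbf P$ and backward on its kernel.

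By the inverse function theorem, each small $Z$ in the range of $\mathbf P$ gives an orbit with $Z_0=Z+o(\|Z\|)$ and $\|Z_k\|\le C\vartheta^k\|Z\|$. Take $Z$ small along a direction on which $d\varepsilon\ne0$. The resulting orbit starts with $\varepsilon\ne0$ and remains in the neighborhood. ∎
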